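# Model-Free Robust Average-Reward Reinforcement Learning without Chain Assumptions, from One Transition per Step

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust relative value iteration (RVI) TD and Q-learning are known to converge when every kernel in the uncertainty set is unichain and the robust Bellman operator can be estimated without bias. We remove both hypotheses. For every compact $(s,a)$-rectangular uncertainty set, unmodified robust RVI Q-learning almost surely learns the optimal robust average reward of each state and eventually produces optimal policies, provided that $\sum_n\alpha_n^2(\sum_{k<n}\alpha_k)^2<\infty$. The Bellman equation need not have a solution, and the iterates converge exactly when it has one. The stepsize condition is necessary unless the zero-reward Bellman operator has only constant fixed points, in which case Robbins–Monro stepsizes suffice to learn the value and the policy. We then prove the same guarantees for an asynchronous algorithm that uses one transition per step of a single trajectory. It covers the contamination, total variation, Chi-square, Kullback–Leibler (KL) and Wasserstein models.

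## 1 Introduction

A policy trained in a simulator is usually deployed under different dynamics. Robust Markov decision processes (MDPs) guard against this by scoring a policy under the least favorable kernel in an uncertainty set around the nominal one (Iyengar, 2005; Nilim & El Ghaoui, 2005). For a system with no terminal time, the natural score is the long-run average reward.

Wang et al. (2023) introduced two model-free algorithms for this criterion, robust RVI TD and robust RVI Q-learning. Their main theorem gives almost sure convergence to a solution of the robust Bellman equation. It assumes that every policy is unichain under *every* kernel in the uncertainty set, and that each iteration has an unbiased estimate of the Bellman operator at every state–action pair.

Both assumptions are restrictive. An adversary may delete transitions, so a communicating nominal MDP can have a state-dependent robust value or an unsolvable Bellman equation (Example 6.1). Moreover, their variance bounds for the non-linear models use multi-level Monte Carlo parameters for which the expected sample size per update is infinite.

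### 1.1 Challenges and Contributions

**We prove convergence with no chain assumption and no Bellman solution.** In this generality the iterates may be unbounded, the noise grows with them, and the mean ODE may have no equilibrium. We rescale the trajectory and bound its terminal velocity by its oscillation (Lemma D.1). This shows that the Bellman residual of the last iterate converges to the vector of optimal average rewards, which in turn makes the greedy policies optimal (Theorem 4.1).

**We determine exactly which stepsizes work for which uncertainty sets.** For each uncertainty set and each Robbins–Monro sequence, Theorem 4.2 decides whether the value is learned for all rewards and all estimators allowed by Wang et al. (2023). The stepsizes need not be monotone.

**We learn from one transition per step.** A dual variable at each pair replaces the unbiased estimator. The dual problems can be non-smooth, can have many maximizers, and depend on diverging iterates. We control the resulting bias by a regret bound that does not require the dual variables to converge (Theorem 5.1).

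### 1.2 Related Work

**Robust average-reward learning.** Xu et al. (2025a,b) give finite-sample bounds for TD and Q-learning, with truncated multi-level estimators, under ergodicity and radius restrictions. Yang et al. (2026) obtain minimax bounds for plug-in methods, and Lu et al. (2026) treat weak communication. These results rest on a solution of the constant-gain Bellman equation. Ours do not. Our guarantees are almost sure limits, and they do not improve those sample complexities where the latter apply.

**Robust average-reward planning.** Grand-Clément et al. (2023) prove that deterministic stationary optimal policies exist for compact $(s,a)$-rectangular sets. The work closest to ours in generality is Wang & Atia (2026). They prove convergence of the residual and eventual optimality for a Halpern planner in multichain robust MDPs. They need the exact operator and a solution of a vector Bellman system. We need neither.

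**Non-robust average-reward learning.** RVI Q-learning is due to Abounadi et al. (2001). Wan et al. (2024) and Kar et al. (2026) analyze it under weak communication. Yu & Heidt (2026) learn multichain MDPs by decomposing a known transition graph.

**Techniques.** Averaging the noise to obtain an inexact iteration follows Bravo & Cominetti (2024). Updating a dual variable on a faster timescale was proposed for discounted robust Q-learning by Liang et al. (2023). Our blockwise use of the regret bound of Zinkevich (2003) follows Besbes et al. (2015).

## 2 Preliminaries and Problem Formulation

**Robust average-reward MDPs.** Let $\mathcal S$ and $\mathcal A$ be finite, let $d=|\mathcal S||\mathcal A|$, and let $r:\mathcal S\times\mathcal A\to[0,1]$. The uncertainty set is $\mathcal P=\bigotimes_{s,a}\mathcal P_s^a$, where each $\mathcal P_s^a\subseteq\Delta(\mathcal S)$ is nonempty and compact. We write $e$ for the all-ones vector and $\|\cdot\|$ for the maximum norm.

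A stationary policy $\pi$ and a kernel $P$ induce a reward vector $r_\pi$ and a transition matrix $P_\pi$ with Cesàro limit $P_\pi^*$. Define
$$g^\pi_{\mathcal P}(s)=\inf_{P\in\mathcal P}(P_\pi^*r_\pi)(s),\qquad g^*(s)=\max_{\pi\text{ deterministic}}g^\pi_{\mathcal P}(s).$$
A policy is *optimal* if $g^\pi_{\mathcal P}(s)=g^*(s)$ for all $s$.

**Operators.** Let $\sigma_{s,a}(V)=\min_{p\in\mathcal P^a_s}pV$ and $V_Q(s)=\max_aQ(s,a)$. Set
$$\mathbf H_0Q(s,a)=\sigma_{s,a}(V_Q),\qquad \mathbf HQ=r+\mathbf H_0Q.$$
Both operators are monotone and commute with adding multiples of $e$, so they are non-expansive. In addition, $\mathbf H_0$ is positively homogeneous. We use the following known result, which builds on Grand-Clément et al. (2023) and Ziliotto (2016).

**Lemma 2.1** (Wang & Atia, 2026, Theorem 3.2). *Let $\mathbf TV(s)=\max_a\{r(s,a)+\sigma_{s,a}(V)\}$. Then $\mathbf T^k0/k\to g^*$. No history-dependent policy guarantees an average reward larger than $g^*$.*

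Put $G(s,a)=\sigma_{s,a}(g^*)$. Since $V_{\mathbf H^k0}=\mathbf T^k0$, we obtain
$$\mathbf H^k0/k\to G,\qquad V_G=g^*.\tag{1}$$

## 3 Robust RVI TD for Policy Evaluation

Fix a stationary policy $\pi$ and let $\mathbf T_\pi V(s)=\sum_a\pi(a|s)(r(s,a)+\sigma_{s,a}(V))$. The robust Bellman equation, in the unknowns $g\in\mathbb R$ and $V$, is
$$V=\mathbf T_\pi V-ge.\tag{2}$$

**Algorithm 1 (robust RVI TD; Wang et al., 2023).**
$$V_{n+1}=V_n+\alpha_n\big(\hat{\mathbf T}V_n-f(V_n)e-V_n\big).$$

Given the past, the estimate $\hat{\mathbf T}V_n$ has mean $\mathbf T_\pi V_n$, and each coordinate has variance at most $C(1+\|V_n\|^2)$.

**Assumption 1.** The offset $f$ is $L_f$-Lipschitz, $f(x+ce)=f(x)+c$ for $c\in\mathbb R$, and $f(cx)=cf(x)$ for $c\ge0$.

**Assumption 2.** The stepsizes are deterministic, $\alpha_n\in(0,1]$, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.

The bound $\alpha_n\le1$ only discards finitely many steps. Let $t_n=\sum_{k<n}\alpha_k$. In place of the unichain assumption we use the condition
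$$\sum_n\alpha_n^2t_n^2<\infty.\tag{S}$$
It does not involve the MDP. For $\alpha_n=(n+1)^{-\beta}$ with $\beta\le1$, it holds exactly when $\beta>3/4$.

**Theorem 3.1 (Convergence of robust RVI TD).** *Under Assumptions 1 and 2 and condition (S), almost surely:*

1. *$\mathbf T_\pi V_n-V_n\to g^\pi_{\mathcal P}$, $f(V_n)\to f(g^\pi_{\mathcal P})$ and $f(V_n)e+V_n/t_n\to g^\pi_{\mathcal P}$.*
2. *If (2) has a solution, then $(f(V_n),V_n)$ converges to one. Otherwise $\|V_n\|\to\infty$.*

Divergence is therefore informative: the term $V_n/t_n$ recovers the dependence of the average reward on the initial state.

## 4 Robust RVI Q-Learning for Control

The optimal robust Bellman equation, in the unknowns $g\in\mathbb R$ and $Q$, is
$$Q=\mathbf HQ-ge.\tag{3}$$

**Algorithm 2 (robust RVI Q-learning; Wang et al., 2023).**
$$Q_{n+1}=Q_n+\alpha_n\big(\hat{\mathbf H}Q_n-f(Q_n)e-Q_n\big).$$

The estimator uses fresh randomness at each step and satisfies
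$$\mathbb E[\hat{\mathbf H}Q]=\mathbf HQ,\qquad \operatorname{Var}[\hat{\mathbf H}Q(s,a)]\le C(1+\|Q\|^2).\tag{4}$$
We consider three properties of the iterates.

- **(P1) Value.** $\mathbf HQ_n-Q_n\to G$, $f(Q_n)\to f(G)$ and $Q_n/t_n\to G-f(G)e$. In particular,
$$f(Q_n)+V_{Q_n}(s)/t_n\to g^*(s)\quad\text{for every }s.$$
- **(P2) Policy.** For all large $n$, every deterministic policy that is greedy for $Q_n$ is optimal.
- **(P3) Iterates.** If (3) has a solution, then $(f(Q_n),Q_n)$ converges to a solution $(g,Q)$, and $\|\mathbf HQ_n-Q_n-ge\|=O(1/t_n)$. Otherwise $\|Q_n\|\to\infty$.

The limit $Q$ and the constant in (P3) may depend on the sample path. We also use the ergodicity condition for games of Akian et al. (2015):
$$\text{every fixed point of }\mathbf H_0\text{ is a multiple of }e.\tag{E}$$

**Theorem 4.1 (Convergence of robust RVI Q-learning).** *Let Assumptions 1 and 2 and condition (4) hold.*

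1. *Under (S), properties (P1)–(P3) hold almost surely, for every $\mathcal P$.*
2. *Under (E), almost surely (P1) and (P2) hold, $Q_n$ is bounded, and every limit point of $(f(Q_n),Q_n)$ solves (3).*
3. *If every policy is unichain under every $P\in\mathcal P$, then (E) holds, and $(f(Q_n),Q_n)$ converges almost surely to the unique solution of (3) with $f(Q)=g$.*

Part 3 recovers the theorem of Wang et al. (2023). The two conditions in parts 1 and 2 leave no further case.

**Theorem 4.2 (Exact condition).** *Fix $\mathcal P$, and fix $f$ and $(\alpha_n)$ satisfying Assumptions 1 and 2. Then (P1) holds almost surely for all rewards, all $Q_0$ and all estimators satisfying (4) if and only if (S) or (E) holds.*

**Remark 4.1.** Condition (E) holds for the contamination, total variation and Wasserstein sets of Section 5, whatever the nominal kernel. Each row set then contains a distribution that charges $\arg\min V$, so $\sigma_{s,a}(V)<\max V$ for non-constant $V$. Thus $\mathbf H_0Q=Q$ forces $V_Q$, and hence $Q$, to be constant. For Chi-square and KL sets, (E) can fail.

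## 5 Case Studies: One Transition per Step

We now drop condition (4) and synchronous sampling. Write $i=(s,a)$, and let $\mathsf P_i$ be the nominal transition law at $i$.

**Assumption 3.** The observed pairs $i_n=(s_n,a_n)$ form an irreducible Markov chain on $\mathcal S\times\mathcal A$ with respect to a filtration $(\mathcal F_n)$. The observed successor $s_n'$ is $\mathcal F_{n+1}$-measurable and has law $\mathsf P_{i_n}$ given $\mathcal F_n$.

This covers a single trajectory, $s_{n+1}=s'_n$, of a full-support stationary policy in a communicating nominal MDP. With random restarts, it covers every nominal MDP.

**Definition 5.1.** A *dual representation* of $\mathcal P$ consists of a compact convex set $\Theta$ in a Euclidean space and continuous functions $\phi_n:\Theta\times[-1,1]^{\mathcal S}\times\mathcal S\to\mathbb R$ with two properties.

1. For some nondecreasing $\Lambda_n=n^{o(1)}$, the function $\phi_n(\theta,v,x)$ is bounded by $\Lambda_n$ and is $\Lambda_n$-Lipschitz in $v$. It is concave in $\theta$, with a Borel supergradient $\partial\phi_n$ of Euclidean norm at most $\Lambda_n$.
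2. There are $n_0$ and a Borel map $\theta^*(i,v)\in\Theta$ such that, for all $n\ge n_0$ and all $i,v,\theta$,
$$\mathbb E_{x\sim\mathsf P_i}\phi_n(\theta,v,x)\le\sigma_i(v)=\mathbb E_{x\sim\mathsf P_i}\phi_n(\theta^*(i,v),v,x).\tag{5}$$

**Algorithm 3 (one-transition robust RVI Q-learning).** Choose any $Q_0$ and any $\theta_0(i)\in\Theta$. At step $n$, let $i=i_n$, and let $\mu_n(i)$ be the frequency of $i$ among $i_0,\dots,i_n$. Put $\rho_n=1+\|Q_n\|$ and $v_n=V_{Q_n}/\rho_n$. Update only the pair $i$:
$$Q_{n+1}(i)=Q_n(i)+\frac{\alpha_n}{\mu_n(i)}\Big(r(i)+\rho_n\phi_n(\theta_n(i),v_n,s'_n)-f(Q_n)-Q_n(i)\Big),$$
$$\theta_{n+1}(i)=\operatorname{Proj}_\Theta\Big(\theta_n(i)+\alpha_n^{1/3}\,\partial\phi_n(\theta_n(i),v_n,s'_n)\Big).$$

**Theorem 5.1.** *Let Assumptions 1 and 3 hold, let $\mathcal P$ have a dual representation, and let $\alpha_n=(n+1)^{-\beta}$ with $3/4<\beta\le1$. Then Algorithm 3 satisfies (P1)–(P3) almost surely.*

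**Theorem 5.2.** *Each of the five models below has a dual representation with $\Theta\subset\mathbb R^2$.*

For these models the algorithm stores $O(|\mathcal S||\mathcal A|)$ numbers. The formulas adapt standard duals (Iyengar, 2005; Ben-Tal et al., 2013; Gao & Kleywegt, 2023). The radius is $\delta>0$, with $\delta<1$ for contamination and total variation.

### 5.1 Linear Model: Contamination

For $\mathcal P_i=\{(1-\delta)\mathsf P_i+\delta q:q\in\Delta(\mathcal S)\}$, take $\Theta$ to be a point and $\phi_n=(1-\delta)v(x)+\delta\min v$.

### 5.2 Non-Linear Models

**Total variation.** For $\mathcal P_i=\{q:\frac12\|q-\mathsf P_i\|_1\le\delta\}$, take $\Theta=[-1,1]$ and
$$\phi_n=\min\{v(x),\theta\}-\delta(\theta-\min v)_+.$$

**Wasserstein distance.** For the $l$-Wasserstein ball of radius $\delta$ with respect to a metric $D$ on $\mathcal S$, take $\Theta=[0,2\delta^{-l}]$ and
$$\phi_n=\min_y\{v(y)+\theta D(x,y)^l\}-\theta\delta^l.$$

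**Chi-square and KL divergence.** Let $\mathcal P_i=\{q\ll\mathsf P_i:\mathbb E_{\mathsf P_i}\psi(q/\mathsf P_i)\le\delta\}$, where $\psi(\ell)=(\ell-1)^2$ or $\psi(\ell)=\ell\log\ell-\ell+1$. Take $\Theta=[-3-2/\delta,\,3+2/\delta]\times[0,2/\delta]$, $K_n=2+\log(n+1)$ and
$$\phi_n=\min_{0\le\ell\le K_n}\big\{\ell v(x)+\theta_1(1-\ell)+\theta_2(\psi(\ell)-\delta)\big\}.$$
The growing cap $K_n$ controls the supergradients without knowledge of the smallest transition probability.

## 6 Examples

**Example 6.1 (A communicating nominal model with no Bellman solution).** There are three states and two actions, *stay* and *mix*. The pair $(3,\text{stay})$ is a self-loop with reward $b\in[\frac12,1]$. All other nominal rows are uniform. The other rewards are $r(1,\cdot)=0$, $r(2,\cdot)=1$ and $r(3,\text{mix})=0$. The uniform behavior policy satisfies Assumption 3.

Use Chi-square sets of radius $\frac12$. The set around the uniform row is $\{q:\|q\|_2^2\le\frac12\}$, the disc inscribed in the simplex. It meets the edge $q_3=0$ only at $q^\circ=(\frac12,\frac12,0)$.

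If the policy mixes at state 3, the row $(\frac12,0,\frac12)$ holds its average reward to $0$. If it stays, then either $q^\circ$ is used at both states 1 and 2, or the chain is absorbed at state 3. Hence $g^*=(\frac12,\frac12,b)$, which is state-dependent for $b>\frac12$.

For $b=\frac12$ the value is constant, but (3) has no solution. A solution would have $g=\frac12$, and $V=V_Q$ would satisfy $V(1)=\sigma(V)-\frac12$ and $V(2)=\sigma(V)+\frac12$, where $\sigma$ is the support function of the disc. Then $q^\circ$ minimizes $qV$ over the disc. Tangency forces $V(1)=V(2)$, a contradiction. The vector system of Wang & Atia (2026) reduces to the constant-gain equation here, so it is also unsolvable. Theorems 4.1 and 5.1 apply for every $b$.

**Example 6.2 (Suboptimal policies when (S) fails).** Suppose Assumption 2 holds and (S) fails. Let $\chi_n$ be independent, equal to each of $\pm1/\alpha_n$ with probability $\frac12\min\{1,\alpha_n^2t_n^2\}$, and zero otherwise. Then $\operatorname{Var}\chi_n\le t_n^2$. By Borel–Cantelli, $|\alpha_n\chi_n|=1$ infinitely often almost surely.

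Take three absorbing states, no uncertainty, two actions and $Q_0=0$. The reward pairs at the three states are $(1,0)$, $(0,0)$ and $(1,1)$. Let $\hat{\mathbf H}Q$ equal $\mathbf HQ$, except that $3\chi_n$ is added to entry $(1,1)$ when $Q(3,1)-Q(2,1)=t_n$. This estimator satisfies (4), and $Q_n(3,1)-Q_n(2,1)=t_n$ for all $n$.

The gap $Q_n(1,1)-Q_n(1,2)$ is a number in $[0,1]$ plus $Z_n$, where $Z_0=0$ and $Z_{n+1}=(1-\alpha_n)Z_n+3\alpha_n\chi_n$. The jumps give $\limsup|Z_n|\ge\frac32$. Symmetry and Kolmogorov's zero–one law then give $\liminf Z_n\le-\frac32$. So the greedy policy is suboptimal infinitely often, almost surely.

## 7 Conclusion

Robust RVI learning needs no assumption on the chain structure. A stepsize condition takes its place, and that condition is necessary exactly when (E) fails. The guarantees extend to one transition per step for the five standard models. Our necessity result concerns the whole class (4), so a particular estimator with lighter tails may tolerate larger stepsizes.

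## Appendix A. A Pathwise Convergence Theorem

This appendix is deterministic. Under Assumptions 1 and 2, consider any sequence
$$Q_{n+1}=Q_n+\alpha_n\big(\mathbf HQ_n-f(Q_n)e-Q_n+\xi_n\big).\tag{6}$$
Define the averaged error by $W_0=0$ and $W_{n+1}=(1-\alpha_n)W_n+\alpha_n\xi_n$. Set
$$\rho_n=1+\|Q_n\|,\quad S_n=\sum_{k<n}\alpha_k\|W_k\|,\quad c_n=\sum_{k<n}\alpha_kf(Q_k),\quad Y_n=Q_n+c_ne-W_n.$$
Substitution in (6) gives
$$Y_{n+1}=(1-\alpha_n)Y_n+\alpha_n\mathbf H(Y_n+W_n),\qquad c_{n+1}=(1-\alpha_n)c_n+\alpha_nf(Y_n+W_n).\tag{7}$$
Below, $C$ denotes a constant independent of $n$ that may change between lines.

**Lemma A.1.** *We have $\rho_n\le C(1+t_n+S_n+\|W_n\|)$. If (3) has a solution, the term $t_n$ can be omitted. The constant does not depend on $(\xi_n)$.*

*Proof.* We have $\|\mathbf Hx\|\le1+\|x\|$ and $|f(x)|\le L_f\|x\|$. Induction in (7) therefore gives
$$\|Y_n\|\le\|Q_0\|+t_n+S_n,\qquad |c_n|\le L_f\big(\max_{k\le n}\|Y_k\|+S_n\big).$$
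This proves the first claim.

Let $(g,Q^\circ)$ solve (3), and put $Y'_n=Y_n-t_nge$ and $c'_n=c_n-t_ng$. These satisfy (7) with $\mathbf H-ge$ and $f-g$ in place of $\mathbf H$ and $f$. Since $Q^\circ$ is a fixed point of $\mathbf H-ge$,
$$\|Y'_{n+1}-Q^\circ\|\le\|Y'_n-Q^\circ\|+\alpha_n\|W_n\|.\tag{8}$$
Hence $\|Y_n'\|+|c_n'|\le C(1+S_n)$. Finally, $Q_n=Y'_n+W_n-c'_ne$. ∎

Call a nonnegative sequence $(x_n)$ *negligible* if $x_n\to0$ and $\sum_n\alpha_nx_n^p<\infty$ for some $p\in(1,\infty)$. A sum of two negligible sequences is negligible. Put
$$\varepsilon_n=\|W_n\|+\alpha_n\rho_n.$$

**Theorem A.2.**

(a) *If $(\varepsilon_n)$ is negligible, then (P1) and (P2) hold, and every limit point of $(f(Q_n),Q_n)$ solves (3). In particular, $\|Q_n\|\to\infty$ if (3) has no solution.*

(b) *If (3) has a solution and $((2+t_n)\varepsilon_n)$ is negligible, then (P3) holds.*

*Proof.* Interpolate $y(t_n)=Y_n$ linearly. On $(t_n,t_{n+1})$ we have $\dot y=\mathbf HQ_n-Q_n+W_n$, so $\|\dot y\|\le2\rho_n+\|W_n\|$. By (7), $\dot y$ is within $\|W_n\|$ of $\mathbf HY_n-Y_n$. Since $\mathbf H-I$ is 2-Lipschitz,
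$$\|\dot y-(\mathbf Hy-y)\|\le\varepsilon(t):=4\varepsilon_n\qquad\text{on }(t_n,t_{n+1}).\tag{9}$$
By hypothesis, $\varepsilon(t)\to0$ and $\int_0^\infty\varepsilon^p<\infty$.

**Step 1: $y(t)/t\to G$.** We use a perturbed form of Chernoff's estimate (cf. Vigeral, 2010). Let $N_t$ be a unit-rate Poisson process, and let $B(t)=\|Q_0\|+\int_0^t\varepsilon$. We claim that
$$\|y(t)-\mathbf H^k0\|\le B(t)+\mathbb E|N_t-k|\qquad\text{for all }t,k.$$
For $k=0$ this follows from the bound on $\|Y_n\|$ in Lemma A.1. For $k\ge1$, use variation of constants, $\|\mathbf H^k0\|\le k$ and induction. They bound the left side by
$$\exp(-t)(B(0)+k)+\int_0^t\exp(u-t)\big(B(u)+\varepsilon(u)+\mathbb E|N_u+1-k|\big)\,du.$$
This equals $B(t)+\mathbb E|N_t-k|$, by $B'=\varepsilon$ and conditioning on the first jump of $N$. For $k=\lfloor t\rfloor$ the bound is at most $B(t)+\sqrt t+1=o(t)$. Now apply (1).

**Step 2: the residual converges.** Fix $\eta\in(0,\frac12]$ and let $\tau$ be large. With $L_k=2^k/9$, choose $L=L_K\in(\eta\tau/2,\eta\tau]$. On $[\tau-L,\tau]$ define
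$$z(t)=\frac\tau t\,y(t),\qquad w(z)=\mathbf Hz-z-z/\tau.$$
The map $w$ is 3-Lipschitz. It satisfies condition (D) of Lemma D.1, because $\mathbf Hz-\mathbf Hz'\le\max_j(z_j-z'_j)\,e$. Positive homogeneity of $\mathbf H_0$ gives
$$\dot z-w(z)=\Big(\frac\tau t-1\Big)\Big(r-\frac yt\Big)+\frac\tau t(\dot y-\mathbf Hy+y).$$
By Step 1, $\|r-y/t\|\le2$ for large $\tau$. So the right side has norm at most $4(\tau-t)/\tau+2\varepsilon(t)$.

The means of $4(\tau-t)/\tau$ over the intervals $[\tau-L_k,\tau]$, $1\le k\le K$, sum to at most $4\eta$. For the other term, Hölder's inequality gives
$$\sum_{k=1}^K\frac1{L_k}\int_{\tau-L_k}^\tau\varepsilon\le\Big(\sum_{k\ge1}L_k^{-1/p}\Big)\Big(\int_{\tau/2}^\infty\varepsilon^p\Big)^{1/p}\to0.\tag{10}$$
By Step 1, the range of $z$ has diameter $o(\tau)$. Lemma D.1 now yields
$$\limsup_{\tau\to\infty}\|\mathbf Hy(\tau)-y(\tau)-y(\tau)/\tau\|\le192\,d\,\eta.$$
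Let $\eta\downarrow0$. Then $\mathbf HY_n-Y_n\to G$. Since $W_n\to0$, also $\mathbf HQ_n-Q_n\to G$.

**Step 3: the offset converges.** Steps 1 and 2 give $Y_{n+1}=(1+\alpha_n/t_n)Y_n+o(\alpha_n)$. By Assumption 1,
$$f(Y_{n+1})-f(Y_n)=\alpha_nf(Y_n/t_n)+o(\alpha_n)=\alpha_n(f(G)+o(1)).$$
Thus $F_n=f(Y_n)-c_n$, which equals $f(Q_n)+o(1)$, satisfies
$$F_{n+1}=(1-\alpha_n)F_n+\alpha_n(f(G)+o(1)).$$
Since $\sum_n\alpha_n=\infty$, we get $f(Q_n)\to f(G)$, and hence $c_n/t_n\to f(G)$. With Step 1 this proves (P1).

If $Q_n$ has a limit point, then (P1) forces $G=f(G)e$. By continuity, the limit point solves (3) with $g=f(G)$.

**Step 4: greedy policies are optimal.** Suppose a deterministic $\pi$ is greedy for infinitely many $Q_n$. By (P1) it is greedy for $G$, so $G(s,\pi(s))=g^*(s)$ by (1). Hence every $P\in\mathcal P$ satisfies $P_\pi g^*\ge g^*$, and so $P^*_\pi g^*\ge g^*$. Along the same subsequence,
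$$r_\pi+P_\pi V_{Q_n}-V_{Q_n}\ge(\mathbf HQ_n-Q_n)(\cdot,\pi(\cdot))\ge g^*-o(1)e.$$
Multiply by $P_\pi^*$ and let $n\to\infty$ to obtain $P_\pi^*r_\pi\ge g^*$. So $\pi$ is optimal. There are finitely many deterministic policies, so (P2) follows. This completes (a).

**Step 5: proof of (b).** A solution $(g,Q^\circ)$ satisfies $\mathbf H^kQ^\circ=Q^\circ+kge$. Hence $G=ge$, by (1) and non-expansiveness. For every $q>1$,
$$\sum_n\alpha_n(2+t_n)^{-q}\le\int_0^\infty(1+t)^{-q}dt<\infty.$$
Hölder's inequality therefore gives $\sum_n\alpha_n\varepsilon_n<\infty$.

By (8), $Y'_n$ is bounded. Let $\bar Q$ be a limit point. By Step 2, $(g,\bar Q)$ solves (3), and (8) with $Q^\circ=\bar Q$ shows that $Y'_n\to\bar Q$. Consequently,
$$Q_n=Y'_n+W_n+\big(f(Q_n)-f(Y'_n+W_n)\big)e\ \to\ \bar Q+(g-f(\bar Q))e,$$
and this limit solves (3).

For the rate, apply Lemma D.1 to the bounded path $z(t)=y(t)-tge$, with $w(z)=\mathbf Hz-z-ge$ and $L\in(\tau/4,\tau/2]$. The function $t\varepsilon(t)$ tends to zero and is $p$-integrable. By the inequality in (10), both error terms in the lemma are $o(1/\tau)$, and the remaining term is $O(1/\tau)$. Take $\tau=t_n$ and use $\|W_n\|=o(1/t_n)$. ∎

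## Appendix B. Proofs for Robust RVI TD and Q-Learning

### B.1 Proof of Theorem 4.1

Algorithm 2 has the form (6), with $\mathbb E[\xi_n|\mathcal F_n]=0$ and $\mathbb E[\|\xi_n\|_2^2|\mathcal F_n]\le C\rho_n^2$. Here $\mathcal F_n$ is the history before step $n$.

Take either the weights $\omega_n=1$ or the weights $\omega_n=2+t_n$. In both cases $\omega_{n+1}^2(1-\alpha_n)^2\le\omega_n^2(1-\alpha_n/2)$. Define
$$U_n=1+\omega_n^2\|W_n\|_2^2+\tfrac12\sum_{k<n}\alpha_k\omega_k^2\|W_k\|_2^2.$$
Then
$$\mathbb E[U_{n+1}|\mathcal F_n]\le U_n+C\alpha_n^2\omega_n^2\rho_n^2.\tag{11}$$
Suppose $U_n$ has a finite limit. Then the series in $U_n$ converges, so $\omega_n\|W_n\|_2$ converges. Its limit is zero because $\sum_n\alpha_n=\infty$. Thus $(\omega_n\|W_n\|)$ is negligible.

**Part 1.** For $\omega_n=1$, Cauchy–Schwarz gives $S_n^2\le2t_nU_n$. For $\omega_n=2+t_n$, it gives $S_n^2\le2U_n\sum_k\alpha_k\omega_k^{-2}\le2U_n$. By Lemma A.1,
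$$\omega_n^2\rho_n^2\le C(2+t_n)^2U_n.$$
This holds always for the first weights, and for the second weights when (3) has a solution. In either case (11) becomes
$$\mathbb E[U_{n+1}|\mathcal F_n]\le\big(1+C\alpha_n^2(2+t_n)^2\big)U_n.$$
By (S), the product of these factors is finite. The supermartingale convergence theorem shows that $U_n$ has a finite limit almost surely. Then $\omega_n\alpha_n\rho_n=O(\alpha_n(2+t_n))$ is also negligible. So $(\omega_n\varepsilon_n)$ is negligible, and Theorem A.2 gives (P1)–(P3).

**Part 2.** The stability argument follows Abounadi et al. (2001). Borkar & Meyn (2000, Theorem 2.1) consider Lipschitz drift, Robbins–Monro steps and noise as above. They show that the iterates are almost surely bounded if the origin is globally asymptotically stable for the ODE scaled at infinity. Here that ODE is
$$\dot x=\mathbf H_0x-f(x)e-x.$$
Its solutions are $x=y-ce$, where $\dot y=\mathbf H_0y-y$, $\dot c=f(y)-c$, $y(0)=x(0)$ and $c(0)=0$.

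For a maximum-norm non-expansive map with a fixed point, the flow $y$ converges to a fixed point and its distance to every fixed point is nonincreasing (Borkar & Soumyanath, 1997, Section 3). Hence $\|y(t)\|\le\|x(0)\|$, and by (E), $y(t)\to be$ for some $b\in\mathbb R$. It follows that $|c(t)|\le L_f\|x(0)\|$ and $c(t)\to b$. So the origin is globally asymptotically stable, and $\sup_n\rho_n<\infty$ almost surely.

With $\omega_n=1$, the last term of (11) is now almost surely summable. A nonnegative process with this property has a finite limit almost surely (Robbins & Siegmund, 1971). Thus $(\varepsilon_n)$ is negligible, and Theorem A.2(a) applies.

**Part 3.** Suppose $\mathbf HQ-Q=\mathbf HQ'-Q'$, and put $\Delta=V_Q-V_{Q'}$. For $s\in\arg\max\Delta$, choose $a$ greedy for $Q$ and $p$ attaining $\sigma_{s,a}(V_{Q'})$. Then
$$\Delta(s)\le Q(s,a)-Q'(s,a)=\sigma_{s,a}(V_Q)-\sigma_{s,a}(V_{Q'})\le p\Delta.$$
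So $p$ is supported on $\arg\max\Delta$. Exchanging $Q$ and $Q'$ gives the same property for $\arg\min\Delta$.

If $\Delta$ were non-constant, rectangularity would give a policy and a kernel with two disjoint closed sets. This is impossible for a unichain. So $\Delta$, and hence $Q-Q'$, is constant. Taking $Q'=0$ proves (E). It also follows that (3) has at most one solution with $f(Q)=g$. Part 2 completes the proof. ∎

### B.2 Proof of Theorem 4.2

Sufficiency is Theorem 4.1. Suppose that (S) and (E) both fail. After scaling and translation, $\mathbf H_0$ has a fixed point with minimum $0$ and maximum $1$. Use it as the reward $r$, and take $Q_0=0$.

Let $\chi_n$ be as in Example 6.2. Define $\hat{\mathbf H}Q=\mathbf HQ+\chi_ne$ if $\max Q-\min Q=t_n$ for some $n$, and $\hat{\mathbf H}Q=\mathbf HQ$ otherwise. In the first case $t_n\le2\|Q\|$, so (4) holds.

For $Q\in t\,r+\mathbb Re$ with $t\ge0$, we have $\mathbf HQ-Q=r$. By induction, $Q_n\in t_nr+\mathbb Re$ and
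$$f(Q_{n+1})-f(Q_n)=\alpha_n\big(f(r)-f(Q_n)\big)+\alpha_n\chi_n.$$
Almost surely $|\alpha_n\chi_n|=1$ infinitely often. So $f(Q_n)$ has no finite limit, and (P1) fails. ∎

### B.3 Proof of Theorem 3.1

Consider the robust MDP with one action, reward $r_\pi$ and compact row sets $\sum_a\pi(a|s)\mathcal P^a_s$. Its operator $\mathbf H$ is $\mathbf T_\pi$, and its vector $G$ is $g^\pi_{\mathcal P}$ by (1). Apply part 1 of Theorem 4.1. ∎

## Appendix C. Proofs for the Case Studies

### C.1 Proof of Theorem 5.1

Write $x_n=\tilde O(y_n)$ if, almost surely, $\|x_n\|=O(n^\gamma y_n)$ for every $\gamma>0$. Put
$$I_k(i)=\mathbf 1\{i_k=i\},\qquad u_k=(\mathbf HQ_k-f(Q_k)e-Q_k)/\rho_k,$$
$$A_k(i)=I_k(i)\big(\phi_k(\theta_k(i),v_k,s'_k)-\sigma_i(v_k)\big).$$
The vectors $u_k$ are uniformly bounded. With the convention $0/0=0$, Algorithm 3 is (6) with $\xi_k=\rho_k\zeta_k$, where
$$\zeta_k(i)=\frac{A_k(i)}{\mu_k(i)}+\Big(\frac{I_k(i)}{\mu_k(i)}-1\Big)u_k(i).$$
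For each $n$, let $\eta=\alpha_n^{1/3}$, $m=\lceil\eta^{-2}\rceil$ and $J=\{n,\dots,n+m-1\}$.

**Step 1: preliminary estimates.** By Azuma's inequality and Borel–Cantelli, martingale differences bounded by $C\Lambda_{n+m}$ have sum $\tilde O(\sqrt m)=\tilde O(1/\eta)$ over $J$.

Let $\mu>0$ be the stationary law of $(i_k)$. By the Poisson equation, $I_k(i)-\mu(i)$ is a bounded martingale difference plus a bounded telescoping term. Therefore
$$\sum_{k\in J}(I_k(i)-\mu(i))=\tilde O(1/\eta),\qquad \mu_n-\mu=\tilde O(n^{-1/2})=\tilde O(\eta).$$
It follows that $\zeta_k=\tilde O(1)$ and $\|Q_{k+1}-Q_k\|=\rho_k\tilde O(\alpha_k)$. Since $m\alpha_n=O(\eta)$, uniformly for $k\in J$,
$$|\rho_k/\rho_n-1|+\|v_k-v_n\|+\|u_k-u_n\|=\tilde O(\eta).$$

**Step 2: the errors nearly cancel on a block.** We show that
$$\sum_{k\in J}\zeta_k=\tilde O(1/\eta).\tag{12}$$
Replacing $\mu_k$ by $\mu$ and $u_k$ by $u_n$ changes the sum by $\tilde O(m\eta)=\tilde O(1/\eta)$. Step 1 then controls the second term of $\zeta_k$. It remains to bound $\sum_JA_k(i)$.

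By (5), $\mathbb E[A_k(i)|\mathcal F_k]\le0$ for $k\ge n_0$. So this sum is bounded above by $\tilde O(1/\eta)$.

For the lower bound, let $\theta^*=\theta^*(i,v_n)$ and $\eta_k=\alpha_k^{1/3}$. At each visit $k$ to $i$, concavity and non-expansiveness of the projection give
$$\phi_k(\theta^*,v_k,s'_k)-\phi_k(\theta_k(i),v_k,s'_k)\le\frac{\|\theta_k(i)-\theta^*\|_2^2-\|\theta_{k+1}(i)-\theta^*\|_2^2}{2\eta_k}+\frac{\eta_k\Lambda_k^2}2.$$
The $\eta_k$ decrease, and $\theta_k(i)$ is constant between visits. Hence the right sides, summed over the visits in $J$, total at most
$$\frac{\operatorname{diam}(\Theta)^2}{2\eta_{n+m}}+\frac{m\eta\Lambda_{n+m}^2}2=\tilde O(1/\eta).$$
Replacing $v_k$ by $v_n$ costs another $\tilde O(m\eta)$. Thus
$$\sum_{k\in J}A_k(i)\ge\sum_{k\in J}I_k(i)\big(\phi_k(\theta^*,v_n,s'_k)-\sigma_i(v_n)\big)-\tilde O(1/\eta).$$
Both $\theta^*$ and $v_n$ are $\mathcal F_n$-measurable. By (5), the summands on the right are martingale differences. This proves (12).

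**Step 3: the averaged error is small.** Let $\lambda=1-\prod_{k\in J}(1-\alpha_k)$, so that $\lambda\sim m\alpha_n\sim\eta$. Then
$$W_{n+m}=(1-\lambda)W_n+\sum_{k\in J}\Big(\alpha_k\rho_k\prod_{k<l<n+m}(1-\alpha_l)\Big)\zeta_k.$$
Each coefficient in the sum equals $\eta^3\rho_n(1+\tilde O(\eta))$. By (12), the sum is $\rho_n\tilde O(\eta^2)=\lambda\rho_n\tilde O(\eta)$.

Since $\beta>3/4$, we can fix $\kappa$ with $1-\beta<\kappa<\beta/3$. Almost surely, for all large $n$,
$$\|W_{n+m}\|\le(1-\lambda)\|W_n\|+\lambda\rho_nn^{-\kappa},\qquad \max_{k\in J}\|W_k\|\le\|W_n\|+\rho_nn^{-\kappa}.$$
The second bound uses only $\sum_J\alpha_k\|\xi_k\|=\rho_n\tilde O(\eta)$. Because $\kappa<1/3$ and $\alpha_n\ge1/(n+1)$, we also have, for large $n$,
$$\big(n/(n+m)\big)^\kappa\ge1-\kappa m/n\ge1-\lambda/2.$$

Let $\bar\rho_n=\max_{k\le n}\rho_k$. If $M\ge2$ and $\|W_n\|\le M\bar\rho_nn^{-\kappa}$, then
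$$\|W_{n+m}\|\le M(1-\lambda/2)\bar\rho_nn^{-\kappa}\le M\bar\rho_{n+m}(n+m)^{-\kappa}.$$
Induction over consecutive blocks gives $\|W_n\|=O(\bar\rho_nn^{-\kappa})$ almost surely.

**Step 4: conclusion.** Let $b_n=1$ if (3) has a solution, and $b_n=1+t_n$ otherwise. We have $\sum_k\alpha_kk^{-\kappa}<\infty$. By Lemma A.1 and Step 3, there is a random $N$ such that
$$\rho_n\le C(b_n+S_N)+\bar\rho_n/2\qquad(n\ge N).$$
Taking running maxima gives $\bar\rho_n=O(b_n)$. Hence $\varepsilon_n=O(b_nn^{-\kappa})$.

Now $t_n=\tilde O(n^{1-\beta})$ and $\kappa>1-\beta$. So $\varepsilon_n$ decays polynomially, and so does $(2+t_n)\varepsilon_n$ when (3) has a solution. Polynomially decaying sequences are negligible, and Theorem A.2 completes the proof. ∎

### C.2 Proof of Theorem 5.2

For the first three models, property 1 of Definition 5.1 holds with constant $\Lambda_n$. For the divergences, $\phi_n$ is a minimum of affine functions of $(\theta,v)$. At the smallest minimizing $\ell$, the vector $(1-\ell,\psi(\ell)-\delta)$ is a supergradient, so $\Lambda_n=O(K_n^2)$ suffices. We now verify (5), which is immediate for contamination.

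**Total variation.** Write $v\wedge\theta$ for the coordinatewise minimum. Every feasible $q$ satisfies
$$qv\ge q(v\wedge\theta)\ge\mathsf P_i(v\wedge\theta)-\delta(\theta-\min v)_+.$$
Choose $\theta$ with $\mathsf P_i(v>\theta)\le\delta\le\mathsf P_i(v\ge\theta)$. Equality holds when $q$ moves mass $\delta$ from the largest values of $v$ to a minimizer of $v$.

**Wasserstein distance.** Linear programming duality for the transport problem gives $\sigma_i(v)=\max_{\theta\ge0}\mathbb E\phi_n$. The objective is at least $-1$ at $\theta=0$ and at most $1-\theta\delta^l$ everywhere. So the maximizers lie in $\Theta$.

**Chi-square and KL.** Here $\sigma_i(v)$ is the minimum of $\mathbb E[\ell v]$ over functions $\ell\ge0$ on the support of $\mathsf P_i$, subject to $\mathbb E\ell=1$ and $\mathbb E\psi(\ell)\le\delta$. The function $\ell\equiv1$ is a Slater point. Hence there is a multiplier $\theta^*$ with $\theta_2^*\ge0$ and
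$$\mathbb E\inf_{\ell\ge0}\big\{\ell v(x)+\theta^*_1(1-\ell)+\theta^*_2(\psi(\ell)-\delta)\big\}=\sigma_i(v)\ge-1.$$
Testing $\ell=1$ gives $\theta_2^*\le2/\delta$. Testing $\ell=0$ and $\ell=2$, where $\psi\le1$, gives $|\theta_1^*|\le3+2/\delta$. So $\theta^*\in\Theta$.

Choose $n_0$ so that $K_{n_0}$ exceeds the reciprocal of every positive nominal probability. For $n\ge n_0$, every feasible $\ell$ is at most $K_n$, so weak duality gives $\mathbb E\phi_n\le\sigma_i(v)$ on $\Theta$. Restricting $\ell$ can only raise the infimum above, so equality holds at $\theta^*$.

In every model, the pairs $(v,\theta)$ that attain equality for all $n\ge n_0$ form a compact set with nonempty sections. The lexicographically smallest $\theta$ is therefore a Borel choice of $\theta^*(i,v)$. ∎

## Appendix D. Technical Lemma

**Lemma D.1.** *Let $w:\mathbb R^d\to\mathbb R^d$ be 3-Lipschitz and satisfy*
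$$z_i-z'_i=\max_j(z_j-z'_j)>0\ \Longrightarrow\ w_i(z)\le w_i(z').\tag{D}$$
*Let $L_k=2^k/9$ and $L=L_K$ with $K\ge1$. Let $z:[\tau-L,\tau]\to\mathbb R^d$ be Lipschitz, with range of diameter $R$. Suppose $\|\dot z-w(z)\|\le\varepsilon(t)$ almost everywhere, where $\varepsilon\ge0$ is bounded and measurable. Put $E_k=\int_{\tau-L_k}^\tau\varepsilon$ and $\bar\varepsilon=\sup_{[\tau-L_0,\tau]}\varepsilon$. Then*
$$\|w(z(\tau))\|\le5\bar\varepsilon+\frac{8dR}L+48d\sum_{k=1}^K\frac{E_k}{L_k}.$$

*Proof.* The hypotheses are preserved when $z$ and $w$ are replaced by $-z$ and $-w(-\cdot)$. So we may assume that $M:=\|w(z(\tau))\|$ equals $w_{i_0}(z(\tau))$ for some $i_0$.

Put $x(t)=z(t)-\big(\int_{\tau-L}^t\varepsilon\big)e$. Then $w_i(z)-2\varepsilon\le\dot x_i\le w_i(z)$ almost everywhere. For $c\ge0$ define
$$\Phi_c(s)=\max_i\max_{t\in[s,\tau]}\big\{x_i(t)-x_i(s)-c(t-s)\big\}.$$
This function is Lipschitz in $s$ and nonincreasing in $c$. It satisfies $0\le\Phi_c\le R$ and $\Phi_c(\tau)=0$. Also let
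$$\gamma_s(c)=\min_i|w_i(z(s))-c|.$$

**Step 1: a differential inequality.** We show that, for almost every $s$ with $\Phi_c(s)>0$,
$$-\Phi_c'(s)\ge\gamma_s(c)-2\varepsilon(s).\tag{13}$$
Let $(i,t)$ attain the maximum, so $t>s$. Maximality in $t$ gives
$$c(t-t')\le x_i(t)-x_i(t')\le\int_{t'}^tw_i(z)\qquad\text{for }t'\in[s,t].$$
By continuity, $w_i(z(t))\ge c$. Maximality in $i$ shows that $z_i(t)-z_i(s)$ is the largest coordinate increment, and it is positive. So (D) gives $w_i(z(s))\ge w_i(z(t))\ge c$. Keeping $(i,t)$ fixed while decreasing $s$ gives
$$-\Phi'_c(s)\ge\dot x_i(s)-c\ge w_i(z(s))-c-2\varepsilon(s),$$
which implies (13).

**Step 2: averaging over $c$.** The set $\{c:\gamma_s(c)\le h\}$ has measure at most $2dh$. Hence the mean of $\gamma_s$ over any interval of length $\ell$ is at least
$$\frac1\ell\int_0^{\ell/(2d)}(\ell-2dh)\,dh=\frac\ell{4d}.$$
Call a number $b$ *$k$-good* if $\Phi_c>0$ on $[\tau-L_k,\tau)$ for every $c\in[0,b)$. For such $b$ and $c$, integrate (13) over $[\tau-L_k,\tau]$ at each level $c'\in(c,b)$. Average over $c'$ and use $\Phi_c\ge\Phi_{c'}$. This gives
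$$\Phi_c(\tau-L_k)\ge\frac{L_k(b-c)}{4d}-2E_k.\tag{14}$$

**Step 3: induction over scales.** Let $\Delta$ be the maximum of $\|w(z(t))-w(z(\tau))\|$ over $[\tau-L_0,\tau]$. Then $\Delta\le3L_0(M+\Delta+\bar\varepsilon)$, so $\Delta\le(M+\bar\varepsilon)/2$. On this interval, therefore,
$$\dot x_{i_0}\ge b_0:=(M-5\bar\varepsilon)/2.$$
So $b_0$ is $0$-good.

Suppose $b_k$ is $k$-good with $k<K$, and set $b_{k+1}=b_k-8dE_{k+1}/L_k$. For $0\le c<b_{k+1}$, (14) gives
$$\Phi_c(\tau-L_k)>2(E_{k+1}-E_k).$$
By (13), $\Phi'_c\le2\varepsilon$ wherever $\Phi_c>0$. If $\Phi_c$ had a zero in $[\tau-L_{k+1},\tau-L_k]$, integrating from the last such zero would contradict this strict inequality. So $b_{k+1}$ is $(k+1)$-good.

Finally, either $b_K\le0$ or (14) applies with $c=0$ and $k=K$. In both cases $b_K\le4d(R+2E_K)/L$. The lemma follows from
$$M=5\bar\varepsilon+2b_0=5\bar\varepsilon+2b_K+32d\sum_{k=1}^K\frac{E_k}{L_k}.\qquad∎$$
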